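\documentclass[10pt]{article}
\usepackage{amsthm,amsmath,amssymb,algorithm,algorithmic,enumitem,natbib}
\usepackage[margin=1.2in]{geometry}
\numberwithin{equation}{section}
\newtheorem{asu}{Assumption}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\G}{\mathcal G}
\newcommand{\C}{\mathcal C}
\newcommand{\Hs}{\mathcal H}
\newcommand{\Ex}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\begin{document}
\title{\normalfont Optimal Rates for Budgeted Data Acquisition\\ in Off-Policy Evaluation from Multiple Loggers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
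An analyst with budget $B$ buys observations from $K$ fixed logging policies and wants to minimize the largest efficient variance among $M$ target policies. \citet{bz} gave a sequential rule that approaches the optimal design. At the parametric estimation rate, their error bounds are at best $B^{-1/4}$ for the criterion and $B^{-1/8}$ for the allocation. We first give a greedy rule that uses the same estimates and doubles both exponents. Its bound on the criterion needs neither overlap at the optimum nor curvature. We then give a planning rule that is rate optimal. For finite contexts, under the overlap and curvature conditions of Biswas and Zhu, both errors are almost surely $O(\sqrt{\log\log B/B})$, and no rule improves this order. Without those conditions, the minimax excess criterion for fixed $K$ has order $\min\{(\log M/(\kappa B))^{1/2},(\log M/B)^{1/3}\}$, where $\kappa\ge0$ is the unknown overlap at the optimum. On a general context space, a reward regression with error $\delta$ adds $\min\{\delta^2/\kappa,\delta\}$, and this term is also unavoidable. Neither rule needs to know the budget.
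\end{abstract}

\section{Introduction}

A platform or a clinic often has to compare several decision rules without running any of them. Off-policy evaluation does this with data generated by other rules, called logging policies or loggers \citep{dudik}. When several loggers are in operation and each has its own price, the accuracy of the comparison depends on how the budget is divided among them. The best division depends on the reward distribution, so it has to be learned while the money is being spent.

\citet{bz} formalized this problem, with the largest efficient variance over $M$ target policies as the criterion, and proposed the rule Adaptive Greedy. Their main result, Theorem~4.1, assumes that the optimal mixture of loggers has overlap, that the criterion is strongly convex, and that the criterion and its increments are estimated with rescaled error $O(t^{-\beta_r})$ after $t$ observations. At budget $B$, the excess criterion is then almost surely $O(B^{-\beta})$ and the error of the allocation is $O(B^{-\beta/2})$, where
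\[
\beta=\min\{\alpha,\,1-\alpha,\,\beta_r-\alpha\}\le\tfrac12\min\{\beta_r,1\}
\]
and $\alpha$ is a smoothing exponent. For finite context spaces $\beta_r$ can be taken arbitrarily close to $1/2$, so the two exponents can approach $1/4$ and $1/8$.

These bounds lose two square roots. One is lost when the maximum over targets is smoothed, because smoothing amplifies estimation error. The other is lost when a bound on the criterion is converted into a bound on the allocation. There is also a statistical question that an analysis at a fixed problem leaves open. The optimal design buys few observations where rewards are nearly constant, but a learner must observe those regions to find this out. How large is the cost when the optimal design has little or no overlap?

We make three contributions. First, we replace smoothing by a small linear program. The resulting rule, \textit{Balanced Greedy}, uses the same estimates as Adaptive Greedy and has $\beta=\beta_r$ for every $\beta_r<1$ (Theorem~\ref{thm:greedy}). Second, we construct the \textit{Penalized Planner}, which needs only a regression for the reward mean. It satisfies a finite-sample oracle inequality with leading constant one. Under overlap and curvature, a regression error of order $t^{-1/4}$ makes both the criterion and the allocation converge almost surely at rate $\sqrt{\log\log B/B}$ (Theorem~\ref{thm:planner}). Third, we prove matching lower bounds for all acquisition rules (Theorem~\ref{thm:lower}). They show that the almost-sure rate is exact. They also determine the minimax excess criterion, up to a constant factor, jointly in the budget, the number of targets, the overlap, and the regression error.

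\subsection{Related Work}

For fixed logger sample sizes, pooled weighting was studied by \citet{agarwal}, and the efficiency bound is due to \citet{kallus}. \citet{heowen} optimize convex variance criteria over mixtures of proposals, and \citet{borsos} learn mixture weights online for a single variance. \citet{gupta} obtain vanishing regret when data sources have different costs. \citet{lisl} derive sharp second-order rates for batched experiments in which the propensities are design variables bounded away from zero. Our model and criterion are those of \citet{bz}, whose rates are the best we know for this problem.

With one context, and one action for each logger and each target, the problem reduces to active estimation of several means. In that case, upper bounds of order $B^{-1/2}$ up to logarithms and lower bounds of order $B^{-1/2}$ are known \citep{antos,carpentier11,aznag23,aznag26}. A cube-root worst case caused by small variances was found by \citet{cm} for stratified sampling. Both settings have a closed-form optimal allocation. Here the loggers overlap arbitrarily, the optimum may be nonunique or lie on the boundary, and many targets may attain the maximum.

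Several of our tools come from earlier work. Linearizing the components of a maximum inside a Frank--Wolfe step follows \citet{doikov} and \citet{vladarean}, whose analyses require bounded curvature. Frank--Wolfe allocation with estimated gradients of a smooth objective was studied by \citet{berthet}. Our estimate of the criterion uses the usual one-step correction and sample splitting \citep{dml}, and we control its fluctuations with a negative offset, in the spirit of \citet{liang}. Lemma~\ref{lem:barrier} is the standard optimality inequality for a logarithmic barrier, and Lemma~\ref{lem:calm} adapts the stability theory of \citet{robinson}. The lower bounds use random-sign perturbations, as in \citet{bkw}, and an iterated-logarithm obstruction of the kind found by \citet{farrell} in sequential testing.

\section{Preliminaries}

\subsection{Problem Setup}

The context space $\mathcal X$ is measurable and the action space $\mathcal A$ is finite. For price $c_k$, logger $k\in\{1,\ldots,K\}$ returns a fresh observation
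\[
X\sim P_X,\qquad A\sim\mu_k(\cdot\mid X),\qquad R\sim P_R(\cdot\mid X,A).
\]
The conditional mean and variance of $R$ are $q(x,a)$ and $\sigma^2(x,a)$. For target policies $\pi_1,\ldots,\pi_M$, put
\[
q_j(x)=\sum_a\pi_j(a\mid x)q(x,a),\qquad J_j=\E q_j(X),\qquad V_j=\mathrm{Var}\,q_j(X),\qquad W_j=\pi_j^2\sigma^2 .
\]
We abbreviate $\E_X\sum_af(X,a)$ to $\int f$. Let $\mathcal S$ be the set of pairs $(x,a)$ used by at least one target, and let $\bmu=(\mu_1,\ldots,\mu_K)^\top$. The pooled weight and the \emph{coverage} of $y\in\mathbb R_+^K$ are
\[
m_y(x,a)=\bmu(x,a)^\top y,\qquad \kappa(y)=\operatorname*{ess\,inf}_{\mathcal S}m_y .
\]

\begin{asu}\label{as:basic}
The loggers and costs are known, $\min_kc_k=1$, $|R|\le1$, and $\kappa_0=\kappa(\one)>0$.
\end{asu}

Assumption~\ref{as:basic} is in force throughout. The two normalizations are choices of units. The last condition says that the loggers jointly cover the targets, and it is implied by Assumption~2 of \citet{bz}. We write $c_{\max}=\max_kc_k$, $\bar c=\sum_kc_k$, and $L=1+\log M$. Inequalities and ceilings of vectors are coordinatewise.

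An acquisition rule picks each logger from past data, possibly at random, until none is affordable. After $t$ purchases the counts are $N_t$ and the expenditure is $C_t=c^\top N_t$. If $T_B$ is the final sample size, the final design and sample fractions are $\wh z_B=N_{T_B}/C_{T_B}$ and $\wh\theta_B=N_{T_B}/T_B$.

\subsection{Design Criterion}

For fixed counts $y$, the efficient variance for target $j$ is \citep{kallus}
\[
\G_j(y)=\frac{V_j}{\one^\top y}+\int\frac{W_j}{m_y},
\]
with $0/0=0$. Let $\G=\max_j\G_j$ and $\C=\{z\ge0:c^\top z=1\}$. We study the \emph{excess criterion}
\[
\Ex_B=\G(\wh z_B)-\G^\star,\qquad \G^\star=\min_{\C}\G .
\]
Let $z^\star$ be a minimizer with the largest coverage, and put $\theta^\star=z^\star/\one^\top z^\star$ and $\kappa_\star=\kappa(z^\star)$. In general $\kappa_\star$ may be zero. Some of our statements use the following condition, which combines Assumptions~2 and~3 of \citet{bz}.

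\begin{asu}\label{as:reg}
We have $\kappa_\star>0$, and $V_j(\one^\top h)^2+\int W_j(\bmu^\top h)^2>0$ for every $j$ and every $h\ne0$ with $c^\top h=0$.
\end{asu}

\section{Methodology}

Each rule below defines an infinite list of purchases that does not depend on $B$. With budget $B$, we follow the list until its next purchase is unaffordable, and spend the remainder on a cheapest logger.

\subsection{Sequential Selection Rule}

For constants $\eta,\eta_0>0$, Adaptive Greedy works with the regularized criterion and its one-step gains,
\[
G_j(N)=\frac{V_j}{\eta_0+\one^\top N}+\int\frac{W_j}{\eta+m_N},\qquad \Delta_{j,k}(N)=G_j(N)-G_j(N+e_k).
\]
Write $\Delta_j=(\Delta_{j,k})_{k\le K}$. Let $\wh G_{j,t}$ and $\wh\Delta_{j,t}$ be any estimates of $G_j(N_t)$ and $\Delta_j(N_t)$ from the first $t$ observations. Their rescaled error is
\begin{equation}\label{eq:rt}
r_t=\max_j\max\big\{C_t|\wh G_{j,t}-G_j(N_t)|,\ C_t^2\|\wh\Delta_{j,t}-\Delta_j(N_t)\|_\infty\big\}.
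\end{equation}
Assumption~4 of \citet{bz} bounds this quantity along the path of the rule being run.

Balanced Greedy keeps a fractional allocation $y_n$ and holds its ceiling. In each round it divides one unit of budget among the loggers by solving a linear program. It also adds a small amount of every logger, at total cost $O(\log B)$.

\begin{algorithm}[ht]
\caption{Balanced Greedy}\label{alg:greedy}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $\upsilon\in(0,1]$. Set $b=4+(\eta+\eta_0)/\kappa_0$ and $y_1=5\cdot\one$.
\FOR{$n=1,2,\ldots$}
\STATE Purchase until the counts equal $\lceil y_n\rceil$. Let $t=t_n$ be the sample size.
\STATE Choose $v_n\in\argmin_{v\in\C}\max_j\{2\wh G_{j,t}-\wh\Delta_{j,t}^\top(nv+2\cdot\one)\}$.
\STATE Set $\xi_n=1$ if $\kappa(y_n)<\kappa_0n^{1-\upsilon}$ (a forced round), and $\xi_n=0$ otherwise.
\STATE Set $y_{n+1}=y_n+v_n+\{2(b+1)/n+\xi_n\}\one$.
\ENDFOR
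\end{algorithmic}
\end{algorithm}

By duality, $v_n$ uses only loggers that maximize $c_k^{-1}\sum_j\omega_j(\wh\Delta_{j,t})_k$ for some weights $\omega$. This is the index of Adaptive Greedy, with dual weights in place of exponential weights.

Forced rounds serve only to help estimation, and $\upsilon=1$ switches them off. By induction they ensure $\kappa(y_n)\ge\kappa_0(n^{1-\upsilon}-1)$. This is the order of coverage that \citet{bz} use to bound $r_t$.

\subsection{Penalized Planning}\label{sec:planner}

Our second rule works in stages of doubling size and builds its own estimate of the criterion. Let $\Hs_\ell$ be the history before stage $\ell$. Let $\wh q^{(\ell)}$ be any $\Hs_\ell$-measurable regression with values in $[-1,1]$, and measure its error by
\[
\delta_\ell^2=\max_j\int\pi_j\,(\wh q^{(\ell)}-q)^2 .
\]

\paragraph{Estimation.} Consider a stage with counts $N$, size $T=\one^\top N$, and regression $\wh q$. Put $\wh q_j(x)=\sum_a\pi_j(a\mid x)\wh q(x,a)$ and $\zeta_{ij}=\pi_j(A_i\mid X_i)\{R_i-\wh q(X_i,A_i)\}$. Summing over the observations of the stage, with $m_N$ and $m_y$ evaluated at $(X_i,A_i)$, define
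\begin{gather}
\wh J_j=\sum_i\Big\{\frac{\wh q_j(X_i)}T+\frac{\zeta_{ij}}{m_N}\Big\},\qquad
\wh U_j=\sum_i\Big\{\frac{\wh q_j(X_i)^2}T+\frac{2\wh q_j(X_i)\zeta_{ij}}{m_N}\Big\},\label{eq:JU}\\
\wh V_j=\big(\wh U_j-\min\{\wh J_j^2,1\}\big)_+,\qquad
\wh H_j(y)=\sum_i\frac{\zeta_{ij}^2}{m_Nm_y},\qquad
\wh\G_j(y)=\frac{\wh V_j}{\one^\top y}+\wh H_j(y).\label{eq:Ghat}
\end{gather}
The functions $\wh\G_j$ are convex, and no model for $\sigma^2$ is fitted.

\begin{algorithm}[ht]
\caption{Penalized Planner}\label{alg:planner}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $\lambda\ge2$. Set $n_\ell=2^\ell L(\lambda\bar c/\kappa_0)^2$ and $z_0=\one/\bar c$.
\FOR{$\ell=0,1,\ldots$}
\STATE As $s$ increases from $0$ to $n_\ell$, purchase so that the counts of this stage equal $\lceil sz_\ell\rceil$.
\STATE Form $\wh\G_j$ from this stage and $\wh q^{(\ell)}$. Set $\epsilon_\ell=\sqrt{L/\{n_\ell\kappa(z_\ell)\}}$.
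\STATE Solve the convex program
\[
\wh y_\ell\in\argmin_{y\in\C+\epsilon_\ell\one}\Big\{\max_j\wh\G_j(y)+\lambda\sqrt{\frac{L}{n_{\ell+1}\kappa(y)}}-\epsilon_\ell\sum_k\log\{y_k+\kappa(y)\}\Big\}.
\]
\STATE Set $z_{\ell+1}=(\wh y_\ell+\epsilon_\ell\one)/(1+2\bar c\epsilon_\ell)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Penalties.} Algorithm~\ref{alg:planner} solves $O(\log B)$ programs. It differs from plug-in minimization in three ways. The shift by $\epsilon_\ell\one$ lowers $\G_j$ most where $\wh\G_j$ is noisiest, and this gain absorbs the noise. The square-root penalty charges a design for the estimation error that it will cause in the next stage. The barrier keeps $y_k+\kappa(y)$ within a constant factor of a reference value with high probability, which avoids a union bound over all scales.

\paragraph{Final estimation.} Let $B'=B-\bar c\log_2(2B)$ and $w_\ell=\min\{n_\ell,(B'-\sum_{i<\ell}n_i)_+\}$. When $B'>0$, these weights sum to $B'$ and at most $\log_2(2B)$ of them are positive. Rounding costs at most $\bar c$ per stage, so stage $\ell$ always reaches the counts $\lceil w_\ell z_\ell\rceil$. Compute $\wh J_j^{(\ell)}$ by \eqref{eq:JU} from those observations, using $\wh q^{(\ell-1)}$, or $\wh q^{(0)}$ if $\ell=0$. We estimate $J_j$ by $\wh J_{B,j}=\sum_\ell w_\ell\wh J_j^{(\ell)}/B'$.

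\section{Theory}

Section~\ref{sec:upper} gives upper bounds for the two rules, Section~\ref{sec:lower} gives lower bounds, and Section~\ref{sec:inf} treats the policy-value estimates. Proofs are in the appendices.

\subsection{Convergence and Asymptotics}\label{sec:upper}

The guarantee for Balanced Greedy holds on every sample path and for any estimates.

\begin{thm}\label{thm:greedy}
For Algorithm~\ref{alg:greedy}, let $F_B=\bar c\{6+2(b+1)(1+\log B)+\sum_{n\le B}\xi_n\}$ for $B\ge1$. Then $\sum_{n\le B}\xi_n\le B^{1-\upsilon}$, and whenever $F_B\le B/2$,
\begin{equation}\label{eq:path}
\Ex_B\le\frac1B\Big\{3\G^\star F_B+48\bar c\sum_{t\le B}r_t\Big\}.
\end{equation}
\begin{enumerate}[label=(\roman*),topsep=2pt,itemsep=2pt]
\item If $r_t\to0$, then $\Ex_B\to0$. If Assumption~\ref{as:reg} also holds, then $\wh\theta_B\to\theta^\star$ and only finitely many rounds are forced.
\item Let $r_t=O(t^{-\beta_r})$ with $0<\beta_r<1$. If $\upsilon\ge\beta_r$, then $\Ex_B=O(B^{-\beta_r})$. Under Assumption~\ref{as:reg}, for every $\upsilon$,
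\[
\Ex_B=O(B^{-\beta_r}),\qquad\|\wh\theta_B-\theta^\star\|_2=O(B^{-\beta_r/2}).
\]
\end{enumerate}
\end{thm}

Both exponents are twice the best ones in \citet[Theorem~4.1]{bz}, and no tuning constant has to be matched to $\beta_r$. With exact estimates and $\upsilon=1$, \eqref{eq:path} gives $O(\log B/B)$ for every problem, in place of $O(B^{-1/2})$.

We next remove the hypothesis on $r_t$. For $\kappa\ge0$, define
\[
\psi_B(\kappa)=\min\Big\{\sqrt{\frac L{\kappa B}},\Big(\frac LB\Big)^{1/3}\Big\},\qquad
\varphi(\delta,\kappa)=\min\Big\{\frac{\delta^2}\kappa,\delta\Big\},\qquad
\bar\delta_B^2=\frac1{2B}\sum_{\ell:\,n_\ell\le B}n_\ell\,\E\delta_\ell^2 .
\]
At $\kappa=0$ each minimum equals its second entry. The regression error becomes negligible under the following parametric rate.

\begin{asu}\label{as:par}
For a known constant $d_q$ and every $\ell\ge0$, $\E(\delta_{\ell+1}^2\mid\Hs_\ell)\le d_q/\{n_\ell\kappa(z_\ell)\}$.
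\end{asu}

If $\mathcal X$ is finite, the sample means of the preceding stage satisfy this with $d_q=2|\mathcal X||\mathcal A|$ for every reward distribution (Lemma~\ref{lem:finite}). Our main result is the following.

\begin{thm}\label{thm:planner}
There is $\lambda_0$, depending only on $(K,c_{\max},\kappa_0)$, such that Algorithm~\ref{alg:planner} with $\lambda\ge\lambda_0$ has the following properties. The constant $D_\lambda$ depends only on $(K,c_{\max},\kappa_0,\lambda)$.
\begin{enumerate}[label=(\roman*),topsep=2pt,itemsep=2pt]
\item For all $B\ge D_\lambda L$,
\begin{equation}\label{eq:oracle}
\E\,\G(\wh z_B)\le\inf_{z\in\C,\ \kappa(z)>0}\Big\{\G(z)+D_\lambda\sqrt{\frac{L}{B\kappa(z)}}+D_\lambda\frac{\bar\delta_B^2}{\kappa(z)}\Big\}
\end{equation}
and
\begin{equation}\label{eq:rate}
\E\,\Ex_B\le D_\lambda\{\psi_B(\kappa_\star)+\varphi(\bar\delta_B,\kappa_\star)\}.
\end{equation}
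\item If Assumption~\ref{as:par} holds and $\lambda\ge\lambda_0(1+\sqrt{d_q})$, then $\E\,\Ex_B\le D_\lambda\psi_B(\kappa_\star)$ for all $B\ge D_\lambda L$. Moreover, $\delta_\ell^2=O(n_\ell^{-1/2})$ almost surely.
\item Suppose Assumption~\ref{as:reg} holds and $\delta_\ell^2=O(n_\ell^{-\gamma})$ almost surely, with $0<\gamma\le1/2$. Then, almost surely,
\[
\Ex_B+\|\wh\theta_B-\theta^\star\|_2=O\Big(\sqrt{\frac{\log\log B}B}+B^{-\gamma}\Big).
\]
\end{enumerate}
\end{thm}

The rule is not told $\kappa_\star$. It attains the square-root rate when $\kappa_\star\ge(L/B)^{1/3}$ and the cube-root rate otherwise. For finite contexts, parts (ii) and (iii) replace both $B^{-1/4}$ and $B^{-1/8}$ by $\sqrt{\log\log B/B}$, with no further assumption. Part (iii) allows unused loggers and any pattern of ties among the targets. Its implied constant depends on the problem.

\subsection{Lower Bounds}\label{sec:lower}

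Let $\mathcal P(M,\kappa,\delta)$ be the class of problems with two unit-cost loggers, $M$ targets, $\kappa_0\ge1/2$, $\kappa_\star\ge\kappa$, and $\sup|q|\le\delta$. On this class the regression $\wh q\equiv0$ has error at most $\delta$. In the next theorem a rule may know the loggers, the targets, $P_X$, and $B$.

\begin{thm}\label{thm:lower}
\begin{enumerate}[label=(\roman*),topsep=2pt,itemsep=2pt]
\item There is an absolute constant $a_0>0$ such that, for $M\ge2$, $\kappa,\delta\in[0,a_0]$, and $B\ge L/a_0$, every rule satisfies
\[
\sup_{\mathcal P(M,\kappa,\delta)}\E\,\Ex_B\ge a_0\{\psi_B(\kappa)+\varphi(\delta,\kappa)\}.
\]
This holds even if the supremum is restricted to problems with finite context spaces that satisfy Assumption~\ref{as:reg}.
\item There is a family of problems indexed by $p\in(1/4,3/4)$, with one context and $K=M=2$, that satisfy Assumption~\ref{as:reg} and have the following property. For every rule and Lebesgue-almost every $p$, almost surely,
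\[
\limsup_{B\to\infty}\sqrt{\frac B{\log\log B}}\ \min\{\Ex_B,\|\wh\theta_B-\theta^\star\|_2\}>0 .
\]
Here runs with different budgets read the same stream of observations from each logger.
\end{enumerate}
\end{thm}

Part (i) matches \eqref{eq:rate}, so the minimax excess over $\mathcal P(M,\kappa,\delta)$ is $\psi_B(\kappa)+\varphi(\delta,\kappa)$ up to absolute constants. Part (ii) matches Theorem~\ref{thm:planner}(iii) at $\gamma=1/2$, including the iterated logarithm.

\subsection{Inference}\label{sec:inf}

The finite-sample bounds also apply to the mean squared error of the final estimates.

\begin{corollary}\label{cor:mse}
For $B\ge D_\lambda L$, the estimator $\wh J_{B,j}$ is unbiased. The bounds in parts (i) and (ii) of Theorem~\ref{thm:planner} remain true when $\E\,\G(\wh z_B)$ is replaced by $B\max_j\E(\wh J_{B,j}-J_j)^2$.
\end{corollary}

The corollary covers $\kappa_\star=0$. When Assumption~\ref{as:reg} holds, the normal limit in \citet[Theorem~4.2]{bz} for their pooled estimator is also available, under their Assumption~5. Its proof uses the acquisition rule only through predictability and $\wh\theta_B\to\theta^\star$.

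\section{Discussion}

We have identified the minimax rate and the almost-sure rate for learning a worst-target allocation among fixed loggers. A single rule attains both without knowing the budget or the overlap.

Three questions remain. First, our upper bounds are for new rules, and we have not determined the exact rate of Adaptive Greedy itself. Second, we do not know whether the allocation exponent $\beta_r/2$ can be improved when only \eqref{eq:rt} is controlled. Third, we have not optimized the dependence on $K$, the costs, $\kappa_0$, or $d_q$. The value of $\lambda_0$ given by the proof is conservative, and we report no experiments on its practical choice.

\appendix
\renewcommand{\thesection}{A\arabic{section}}

\section{Notation and Overview}

Appendices~\ref{app:upper}, \ref{app:lower}, and \ref{app:inf} prove the results of Sections~\ref{sec:upper}, \ref{sec:lower}, and \ref{sec:inf}. Each lemma appears at its first use and is proved in Appendix~\ref{app:tech}. The constants $D,D_1,D_2,D_3$ depend only on $(K,c_{\max},\kappa_0)$, while $D_\lambda$ may also depend on $\lambda$. The values of $D$ and $D_\lambda$ may change between occurrences. All minimizers are chosen measurably.

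Each $\G_j$ is convex, lower semicontinuous, nonincreasing in every coordinate, and homogeneous of degree $-1$. The function $\kappa$ is concave, nondecreasing, homogeneous of degree one, and $1$-Lipschitz for $\|\cdot\|_1$. After removing one null set of contexts, $m_y\ge\kappa(y)$ on $\mathcal S$ for all $y$ simultaneously. On $\C$ we have $\kappa(z)\le\one^\top z\le1$ and $\one^\top z\ge1/c_{\max}$, so $z\mapsto z/\one^\top z$ is Lipschitz there. The uniform design $u=\one/\bar c$ has $\kappa(u)=\kappa_0/\bar c$ and $\G(u)\le D$.

Under Assumption~\ref{as:reg}, each $\G_j$ is $m_0$-strongly convex on $\{z\in\C:\kappa(z)>0\}$ for some $m_0>0$, as shown by \citet{bz}. Indeed, all denominators are at most one, so $h^\top\nabla^2\G_jh$ is at least twice the quadratic form in that assumption. For any $z\in\C$, the midpoint of $z$ and $z^\star$ has positive coverage, and therefore
\begin{equation}\label{eq:growth}
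\G(z)-\G^\star\ge2\Big\{\G\Big(\frac{z+z^\star}2\Big)-\G^\star\Big\}\ge\frac{m_0}4\|z-z^\star\|_2^2 .
\end{equation}

\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}

\subsection{Proof of Theorem~\ref{thm:greedy}}

Three inequalities take the place of a smoothness bound.

\begin{lemma}\label{lem:gain}
Let $N$ be a count vector and let $y>0$ satisfy $N-4\cdot\one\le y\le N-3\cdot\one$. For every $j$,
\begin{enumerate}[label=(\alph*),topsep=2pt,itemsep=1pt]
\item $\G_j(y+w)\le\G_j(y)-\Delta_j(N)^\top w$ whenever $0\le w\le3\cdot\one$;
\item $\G_j(y+b\one)\le G_j(N)$;
\item $2G_j(N)-\Delta_j(N)^\top(nz+2\cdot\one)\le\G_j(z)/n$ for all $z\in\C$ and $n>0$.
\end{enumerate}
\end{lemma}

Fix a round $n$. Put $N=\lceil y_n\rceil$, $y_n^-=y_n-3\cdot\one$, and $w=v_n+(2/n)\one$. Lemma~\ref{lem:gain} applies to $y_n^-$ and $w$. Since $y_{n+1}^-\ge y_n^-+w+\frac2{n+2}b\one$, monotonicity, convexity, and parts (a) and (b) give
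\[
\G_j(y_{n+1}^-)\le\frac n{n+2}\G_j(y_n^-+w)+\frac2{n+2}\G_j(y_n^-+b\one)
\le\frac{n\,\G_j(y_n^-)+I_j(v_n)}{n+2},
\]
where $I_j(v)=2G_j(N)-\Delta_j(N)^\top(nv+2\cdot\one)$.

At $t=t_n$ we have $C_t\ge c^\top y_n\ge n+2K$. The algorithm's estimate of $I_j(v)$ therefore has error at most
\[
\frac{2r_t}{C_t}+\frac{(n+2K)r_t}{C_t^2}\le\frac{3r_t}{n+1},
\]
uniformly in $j$ and $v\in\C$. Comparing $v_n$ with $z^\star$ and using (c), we get $I_j(v_n)\le\G^\star/n+6r_{t_n}/(n+1)$. Hence
\[
(n+1)(n+2)\G(y_{n+1}^-)\le n(n+1)\G(y_n^-)+(1+1/n)\G^\star+6r_{t_n}.
\]

We sum this recursion. Since $y_1^-=2\cdot\one\ge2z^\star$, we have $2\G(y_1^-)\le\G^\star$. At most $2\bar c$ rounds share a value of $t_n$, because $c^\top y_n$ grows by at least one per round and lies in $(C_{t_n}-\bar c,C_{t_n}]$. Thus
\begin{equation}\label{eq:sum}
n(n+1)\G(y_n)\le(n+1+\log n)\G^\star+12\bar c\sum_{t\le t_n}r_t .
\end{equation}

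Now let $n$ be the last round whose purchases are completed within budget. Then $n\le B$, $t_n\le B$, and $B<c^\top\lceil y_{n+1}\rceil\le n+F_B$. In particular, $n\ge B/2$ and $B/n\le1+2F_B/B$. Since $\G(\wh z_B)=C_{T_B}\G(N_{T_B})\le B\G(y_n)$,
\[
\G(\wh z_B)\le\Big(1+\frac{2F_B}B\Big)\G^\star+\frac4B\Big\{\G^\star\log B+12\bar c\sum_{t\le B}r_t\Big\}.
\]
As $4\log B\le F_B$, this proves \eqref{eq:path}. If round $n$ is the $i$th forced round, then $y_n\ge i\one$, so $i<n^{1-\upsilon}$. This proves the bound on $\sum_{n\le B}\xi_n$.

For (i), $F_B=o(B)$, so $r_t\to0$ implies $\Ex_B\to0$. Under Assumption~\ref{as:reg}, \eqref{eq:growth} then gives $\wh\theta_B\to\theta^\star$. Also $c^\top y_n=n+o(n)$, so \eqref{eq:sum} and \eqref{eq:growth} give $y_n/n\to z^\star$. Then $\kappa(y_n)/n\to\kappa_\star>0$, and forcing stops. For (ii), $F_B=O(B^{1-\beta_r})$ in either case, and the claims follow from \eqref{eq:path} and \eqref{eq:growth}. \qed

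\subsection{Proof of Theorem~\ref{thm:planner}}

Write $\wt W_j=\pi_j^2\{\sigma^2+(\wh q^{(\ell)}-q)^2\}$, and define
\[
H_j(y)=\int\frac{\wt W_j}{m_y},\qquad \wt\G_j^{(\ell)}(y)=\frac{V_j}{\one^\top y}+H_j(y),\qquad \wt\G^{(\ell)}=\max_j\wt\G_j^{(\ell)} .
\]
Then $\G\le\wt\G^{(\ell)}\le\G+\delta_\ell^2/\kappa$. Put $g_0=\wt\G^{(0)}(z_0)\le D$ and $g_{\ell+1}=\wt\G^{(\ell)}(z_{\ell+1})$. The key step is the following bound for one stage, proved in Appendix~\ref{app:stage}.

\begin{proposition}\label{prop:stage}
For every $\lambda\ge2$, we have $\epsilon_0\le1$ and $\epsilon_{\ell+1}\le2^{-\ell/4}$. There are $Z_\ell\ge0$ with $\PP(Z_\ell>s\mid\Hs_\ell)\le D_1e^{-s/D_1}$ for all $s\ge0$ such that, simultaneously for all $z\in\C$ with $\kappa(z)>0$,
\begin{equation}\label{eq:stage}
g_{\ell+1}+\lambda\epsilon_{\ell+1}\le\G(z)+\lambda\sqrt{\frac L{n_{\ell+1}\kappa(z)}}+D_1\frac{\delta_\ell^2}{\kappa(z)}+\epsilon_\ell Z_\ell .
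\end{equation}
\end{proposition}

In particular $\E(Z_\ell\mid\Hs_\ell)\le D_1^2$, a bound that does not depend on $\lambda$.

Take $B\ge D_\lambda L$, with $D_\lambda$ large enough that $B'\ge B/2\ge n_0$. Since $N_{T_B}\ge\sum_\ell w_\ell z_\ell$, monotonicity, homogeneity, and convexity give
\begin{equation}\label{eq:avg}
\G(\wh z_B)\le\overline\G_B:=\frac B{B'}\sum_\ell\frac{w_\ell}{B'}\,g_\ell .
\end{equation}
We prove the bounds in (i) and (ii) for $\E\overline\G_B$.

We also need a comparison design. For $n\ge L$ and $\delta\in[0,2]$, abbreviate $\psi=\psi_n(\kappa_\star)$ and $\varphi=\varphi(\delta,\kappa_\star)$. Let $z=(1-\tau)z^\star+\tau u$ with $\tau=(\psi+\varphi)/6\le1/2$. Concavity gives $\kappa(z)\ge(\kappa_\star+\psi+\varphi)/D$. Using convexity of $\G$ and checking the two cases of each minimum, we obtain
\begin{equation}\label{eq:mix}
\G(z)\le\G^\star+D(\psi+\varphi),\qquad\sqrt{\frac L{n\kappa(z)}}\le D\psi,\qquad\frac{\delta^2}{\kappa(z)}\le D\varphi .
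\end{equation}

\paragraph{Part (i).} Multiply \eqref{eq:stage} by $w_{\ell+1}$, take expectations, and sum over $\ell$. Since $w_{\ell+1}\le2w_\ell$, for $\lambda\ge2D_1^2$ we have
\[
\sum_{\ell\ge0}w_{\ell+1}\big(D_1^2\,\E\epsilon_\ell-\lambda\,\E\epsilon_{\ell+1}\big)\le D_1^2w_1\le D_\lambda L .
\]
Also $w_0g_0\le D_\lambda L$, and $w_{\ell+1}>0$ implies $n_\ell\le B$. Summing a geometric series yields
\[
\sum_\ell\frac{w_\ell}{B'}\E g_\ell\le\G(z)+D_\lambda\Big\{\sqrt{\frac L{B\kappa(z)}}+\frac{\bar\delta_B^2}{\kappa(z)}+\frac LB\Big\}.
\]
Because $\bar\delta_B\le2$, the choice $z=u$ bounds the left side by $D_\lambda$. The factor $B/B'$ in \eqref{eq:avg} therefore adds at most $D_\lambda\log B/B$. This term and $L/B$ are both absorbed by $\sqrt{L/B}$, which proves \eqref{eq:oracle}. Applying \eqref{eq:mix} with $n=B$ and $\delta=\bar\delta_B$ gives \eqref{eq:rate}.

\paragraph{Part (ii).} Write $\psi_n=\psi_n(\kappa_\star)$. In \eqref{eq:stage}, use the design of \eqref{eq:mix} with $n=n_{\ell+1}$ and $\delta=\delta_\ell$. This gives
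\[
g_{\ell+1}-\G^\star+\lambda\epsilon_{\ell+1}\le D_2\lambda\psi_{n_{\ell+1}}+D_2\delta_\ell+\epsilon_\ell Z_\ell .
\]
Assumption~\ref{as:par} and Jensen's inequality give $\E\delta_\ell\le\sqrt{d_q}\,\E\epsilon_{\ell-1}$ for $\ell\ge1$. Set $\lambda_0=8\max\{1,D_1^2,D_2\}$ and $h_\ell=\E(g_\ell-\G^\star+\lambda\epsilon_\ell)$. Since $h_\ell\ge\lambda\E\epsilon_\ell$,
\[
h_{\ell+1}\le D_2\lambda\psi_{n_{\ell+1}}+(h_\ell+h_{\ell-1})/8\qquad(\ell\ge1).
\]
We have $h_0,h_1\le D_\lambda$, $\psi_{n_1}\ge1/D_\lambda$, and $\psi_n\le\sqrt{n'/n}\,\psi_{n'}$ for $n\le n'$. As $(\sqrt2+2)/8<1/2$, induction gives $h_\ell\le D_\lambda\psi_{n_\ell}$. Moreover, $\sum_\ell w_\ell\psi_{n_\ell}\le DB\psi_B$. By \eqref{eq:avg}, $\E\overline\G_B\le\G^\star+D_\lambda\psi_B$.

For the last claim, the deterministic bound on $\epsilon_\ell$ and the bound on its mean give
\[
\E\delta_{\ell+1}^2\le d_q\,\E\epsilon_\ell^2\le D_\lambda2^{-\ell/4}\,2^{-\ell/3}.
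\]
Thus $\sum_\ell2^{\ell/2}\delta_\ell^2$ has finite expectation and is almost surely finite.

\paragraph{Part (iii).} We use a maximal inequality and a stability bound.

\begin{lemma}\label{lem:max}
Let $\Gamma\ge1$ and $r\in\{1,2\}$. Let $(F_i,f_i)$, $i\le T$, be independent, with $0\le F_i\le\bar F$ and $f_i\in[0,\Gamma]^K$. Let $\mathcal T\subset[0,\Gamma]^K$ be a fixed set such that $f_i^\top v\ge1/\Gamma$ for all $v\in\mathcal T$ whenever $F_i>0$. Put
\[
Y=\sup_{v\in\mathcal T}\Big|\sum_i\Big\{\frac{F_i}{(f_i^\top v)^r}-\E\frac{F_i}{(f_i^\top v)^r}\Big\}\Big|,\qquad\Gamma_1=8K\Gamma^5 .
\]
Then $\E e^{sY}\le2K\exp(\Gamma_1^2s^2\sum_i\E F_i^2)$ for $0<s\le1/(\Gamma_1\bar F)$.
\end{lemma}

\begin{lemma}\label{lem:calm}
Under Assumption~\ref{as:reg}, let $\mathcal U=\{z\in\C:\|z-z^\star\|_1\le\kappa_\star/4\}$. On $\C$, let $\G_1',\ldots,\G_M'$ be convex and continuously differentiable, and let $P$ be convex and continuous. Suppose that, on $\mathcal U$, $P$ is $\varrho$-Lipschitz and $|\G_j'-\G_j|+\|\nabla\G_j'-\nabla\G_j\|_2\le\varrho$ for all $j$. If $v$ minimizes $\max_j\G_j'+P$ over $\C$ and $\|v-z^\star\|_1<\kappa_\star/4$, then $\|v-z^\star\|_2=O(\varrho)$, with a constant that depends only on the problem.
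\end{lemma}

By the Borel--Cantelli lemma, $Z_\ell=O(\log\ell)$ almost surely. Taking $z=z^\star$ in \eqref{eq:stage} shows that $\G(z_\ell)\to\G^\star$, so $z_\ell\to z^\star$ by \eqref{eq:growth}. Hence eventually $\kappa(z_\ell)\ge\kappa_\star/2$, and $\epsilon_\ell=O(n_\ell^{-1/2})$.

Let $\mathcal T=\{y\ge0:\|y-z^\star\|_1\le\kappa_\star/2\}$, on which the coverage is at least $\kappa_\star/2$. Condition on $\Hs_\ell$ and suppose $\kappa(z_\ell)\ge\kappa_\star/2$. The observations of stage $\ell$ are then independent. Apply Lemma~\ref{lem:max} with $\Gamma=2/\kappa_\star$ and $f_i=\bmu(X_i,A_i)$. For $\wh H_j$, take $r=1$ and $F_i=\zeta_{ij}^2/m_N$. For $-\partial_k\wh H_j$, take $r=2$ and $F_i=\mu_k\zeta_{ij}^2/m_N$. The corresponding means are $H_j$ and $-\partial_kH_j$, and both $\bar F$ and $\sum_i\E F_i^2$ are $O(1/n_\ell)$.

With $s=\sqrt{n_\ell\log\ell}$, Markov's inequality bounds each uniform deviation by $O(\sqrt{\log\ell/n_\ell})$, except with probability $O(\ell^{-2})$. Bernstein's inequality gives the same bound for the deviations of $\wh J_j$ and $\wh U_j$. The remaining errors are $O(\delta_\ell^2)$, by the definition of $H_j$ and by \eqref{eq:V} below. Thus, almost surely,
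\[
\max_j\sup_{\mathcal T}\big\{|\wh\G_j-\G_j|+\|\nabla\wh\G_j-\nabla\G_j\|_2\big\}=O(\varrho_\ell),\qquad
\varrho_\ell=\sqrt{\log\ell/n_\ell}+n_\ell^{-\gamma}.
\]

Take $\G_j'(z)=\wh\G_j(z+\epsilon_\ell\one)$, and let $P(z)$ be the sum of the two penalties at $z+\epsilon_\ell\one$. Since $y_k+\kappa(y)\ge\kappa(y)\ge\kappa_\star/2$ on $\mathcal T$, the function $P$ is $O(n_\ell^{-1/2})$-Lipschitz on $\mathcal U$. The minimizer $v=\wh y_\ell-\epsilon_\ell\one$ is within $O(\epsilon_\ell)$ of $z_{\ell+1}$, so it tends to $z^\star$. Lemma~\ref{lem:calm} gives $\|z_{\ell+1}-z^\star\|_2=O(\varrho_\ell)$.

Finally, $N_{T_B}-\sum_\ell w_\ell z_\ell$ is nonnegative and costs at most $B-B'=O(\log B)$. Therefore
\[
\|\wh z_B-z^\star\|_2\le\sum_\ell\frac{w_\ell}{B'}\|z_\ell-z^\star\|_2+O\Big(\frac{\log B}B\Big)=O\Big(\sqrt{\frac{\log\log B}B}+B^{-\gamma}\Big).
\]
Both $\G$ and $z\mapsto z/\one^\top z$ are Lipschitz near $z^\star$, which completes the proof. \qed

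\subsection{Proof of Proposition~\ref{prop:stage}}\label{app:stage}

First, $\epsilon_0^2=\kappa(u)/\lambda^2\le1$. If $\epsilon_\ell\le1$, then $z_{\ell+1}\ge\epsilon_\ell u/2$. Since $\epsilon_\ell\ge\sqrt{L/n_\ell}$,
\[
\epsilon_{\ell+1}^2=\frac L{2n_\ell\kappa(z_{\ell+1})}\le\frac1{\kappa(u)}\sqrt{\frac L{n_\ell}}=\frac{2^{-\ell/2}}\lambda .
\]
This proves the first claim by induction.

Now condition on $\Hs_\ell$ and drop the stage index. The observations are independent, the counts $N$ are fixed, and $T\ge\kappa(N)\ge L/\epsilon^2$. For any bounded $f$,
\begin{equation}\label{eq:pool}
\sum_i\E f(X_i,A_i,R_i)=\int m_N\,\E\{f(X,A,R)\mid X=x,A=a\}.
\end{equation}
Hence $\E\wh H_j=H_j$, $\E\wh J_j=J_j$, and $\E\wh U_j=\E q_j^2-\E(\wh q_j-q_j)^2$. Jensen's inequality bounds the last term by $\delta^2$. It follows that
\begin{equation}\label{eq:V}
\max_j|\wh V_j-V_j|\le Y_V+\delta^2,\qquad Y_V=\max_j\{|\wh U_j-\E\wh U_j|+2|\wh J_j-J_j|\}.
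\end{equation}

Say that $Z\ge0$ has an \emph{exponential tail} if $\PP(Z>s)\le De^{-s/D}$ for all $s\ge0$. The summands in \eqref{eq:JU} are bounded by $5\epsilon^2/L$, and their second moments sum to at most $34\epsilon^2/L$. Since $\epsilon\le1$, Bernstein's inequality gives $\PP(Y_V>\epsilon s)\le4Me^{-Ls/D}$ for $s\ge1$. As $M\le e^L$ and $L\ge1$, the variable $Y_V/\epsilon$ has an exponential tail.

\paragraph{A reference design.} Define
\[
\mathrm{pen}(y)=\lambda\sqrt{\frac L{n_{\ell+1}\kappa(y)}},\qquad\Lambda=\wt\G+\mathrm{pen},\qquad\Lambda^\star=\min_\C\Lambda,\qquad\phi_k(y)=y_k+\kappa(y).
\]
The choice of $n_0$ gives $\mathrm{pen}(u)\le1$, so $\Lambda^\star\le\Lambda(u)\le D$ for every $\lambda$.

\begin{lemma}\label{lem:barrier}
On a convex set, let $f$ be convex and let $\phi_1,\ldots,\phi_K$ be positive and concave. If $y$ minimizes $f-\epsilon\sum_k\log\phi_k$ and $f(y)<\infty$, then every $y'$ in the set satisfies
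\[
f(y)+\epsilon\sum_k\frac{\phi_k(y')}{\phi_k(y)}\le f(y')+K\epsilon .
\]
\end{lemma}

Let $z^\dagger$ minimize $\Lambda(z)-\epsilon\sum_k\log\phi_k(z+\epsilon\one)$ over $\C$, and put $y^\dagger=z^\dagger+\epsilon\one$. These points do not depend on the observations of the stage. Lemma~\ref{lem:barrier} gives
\begin{equation}\label{eq:ref}
\Lambda(z^\dagger)\le\Lambda^\star+K\epsilon,\qquad
\epsilon\sum_k\frac{\phi_k(z+\epsilon\one)}{\phi_k(y^\dagger)}\le\Lambda(z)-\Lambda^\star+K\epsilon\quad(z\in\C).
\end{equation}

\paragraph{Fluctuations.} Partition $\C+\epsilon\one$ into the cells
\[
\mathcal Y_\iota=\{y\in\C+\epsilon\one:\ 2^{\iota_k}\le\phi_k(y)/\phi_k(y^\dagger)<2^{\iota_k+1}\text{ for all }k\},\qquad\iota\in\mathbb Z^K .
\]
With $S_j(y)=\int\wt W_j/m_y^2$, let
\[
Y_\iota=\max_j\sup_{y\in\mathcal Y_\iota}\Big(|\wh H_j(y)-H_j(y)|-\tfrac12\kappa_0\epsilon S_j(y)\Big)_+ ,
\]
and set $Y_\iota=0$ for an empty cell.

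\begin{lemma}\label{lem:cell}
Each $Y_\iota/\epsilon$ has an exponential tail, with a constant that does not depend on $\iota$.
\end{lemma}

A shift of the design pays for the offset in $Y_\iota$. For $y\ge\epsilon\one$ we have $m_y\ge\epsilon m_\one\ge\epsilon\kappa_0$ on $\mathcal S$, so
\[
H_j(y)-H_j(y+\epsilon\one)=\int\frac{\wt W_j\,\epsilon m_\one}{m_y(m_y+\epsilon m_\one)}\ge\tfrac12\kappa_0\epsilon S_j(y).
\]
Similarly $H_j(y-\epsilon\one)-H_j(y)\ge\kappa_0\epsilon S_j(y)$. Put $E_\iota=Y_\iota+c_{\max}(Y_V+\delta^2)$. By \eqref{eq:V} and monotonicity of the other terms, every $y\in\mathcal Y_\iota$ satisfies
\begin{equation}\label{eq:sandwich}
\Lambda(y+\epsilon\one)-E_\iota\ \le\ \max_j\wh\G_j(y)+\mathrm{pen}(y)\ \le\ \Lambda(y-\epsilon\one)+E_\iota .
\end{equation}

\paragraph{Localization.} Let $\wh\iota$ index the cell of $\wh y$, and put $\rho_k=\phi_k(\wh y)/\phi_k(y^\dagger)$. Apply Lemma~\ref{lem:barrier} to the program of Algorithm~\ref{alg:planner}, with $y'=y^\dagger\in\mathcal Y_0$. Together with \eqref{eq:sandwich} and \eqref{eq:ref}, it gives
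\[
\Lambda(\wh y+\epsilon\one)+\epsilon\sum_k\rho_k^{-1}\le\Lambda^\star+2K\epsilon+E_0+E_{\wh\iota}.
\]
Let $\nu=1+2\bar c\epsilon\le D$ and $\Upsilon=\Lambda(z_{\ell+1})-\Lambda^\star\ge0$. Homogeneity gives $\Lambda(z_{\ell+1})\le\nu\Lambda(\wh y+\epsilon\one)$. Since $\Lambda^\star\le D$,
\[
\Upsilon+\epsilon\sum_k\rho_k^{-1}\le D(\epsilon+E_0+E_{\wh\iota}).
\]
Also $z_{\ell+1}\ge\wh y/\nu$, so the second part of \eqref{eq:ref} gives $\epsilon\sum_k\rho_k\le\nu(\Upsilon+K\epsilon)$. The definition of the cells implies $\rho_k+\rho_k^{-1}\ge|\wh\iota_k|$. Combining these three facts,
\[
\Upsilon+\epsilon\|\wh\iota\|_1\le D_3(\epsilon+E_0+E_{\wh\iota}).
\]
Consequently $\Upsilon\le2D_3c_{\max}\delta^2+\epsilon Z$, where
\[
Z=D_3\Big(1+\frac{Y_0+2c_{\max}Y_V}\epsilon\Big)+\sup_\iota\Big(\frac{D_3Y_\iota}\epsilon-\|\iota\|_1\Big).
\]
By Lemma~\ref{lem:cell}, the supremum exceeds $s$ with probability at most $\sum_{\iota\in\mathbb Z^K}De^{-(s+\|\iota\|_1)/D}$. The series converges, so $Z$ has an exponential tail.

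It remains to note that $\Lambda(z_{\ell+1})=g_{\ell+1}+\lambda\epsilon_{\ell+1}$, that $\Lambda^\star\le\G(z)+\delta^2/\kappa(z)+\mathrm{pen}(z)$, and that $\kappa(z)\le1$. These give \eqref{eq:stage}. \qed

\subsection{A Sufficient Condition for Assumption~\ref{as:par}}

\begin{lemma}\label{lem:finite}
Let $\mathcal X$ be finite. Let $\wh q^{(\ell+1)}(x,a)$ be the mean of the stage-$\ell$ rewards at $(x,a)$, or zero if there are none. Then Assumption~\ref{as:par} holds with $d_q=2|\mathcal X||\mathcal A|$.
\end{lemma}

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

We give each logger its own stream of independent observations, which a rule reads in order.

\subsection{Proof of Theorem~\ref{thm:lower}(i)}

\paragraph{The construction.} Fix $0<h\le1/64$ and $0<\tau\le1$, and put $p=8h^2$. The context is $(\xi,\xi')$, where $\xi$ is uniform on $\{-1,1\}^{M-1}$ and $\xi'$ is independent and uniform on a set of size $\lceil2B^2\rceil$. There are three actions. Logger~1 always plays action~1, and logger~2 plays actions~2 and~3 with equal probability. Action~2 has a symmetric $\pm1$ reward and action~3 has reward zero. The targets are
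\[
\pi_j(1\mid x)=\tfrac12\one\{\xi_j=1\},\quad\pi_j(2\mid x)=\tfrac14\quad(j<M),\qquad
\pi_M(1\mid x)=0,\quad\pi_M(2\mid x)^2=\tfrac1{16}+\tfrac h2,
\]
with the remaining mass on action~3. Then $\kappa(z)=\min\{z_1,z_2/2\}$ and $\kappa_0=1/2$. The curvature condition of Assumption~\ref{as:reg} holds because every target uses action~2.

Only the rewards of action~1 will vary. Suppose they have mean zero and that $\max_{j<M}\E W_j(X,1)=\vartheta h^2$, where $\vartheta\in\{1,1+\tau\}$. At $z=(s,1-s)$, the criterion is
\[
f_\vartheta(s)=\frac1{8(1-s)}+\max\Big\{\frac{\vartheta h^2}s,\frac h{1-s}\Big\}.
\]
The two branches meet at $s_\vartheta=\vartheta h/(1+\vartheta h)\in[8h/9,2h]$. To the right of this point the slope is at least $1/8$. To the left it is at most $(1+\vartheta h)^2(1/8-1/\vartheta)\le-3/8$. Thus
\begin{equation}\label{eq:kink}
f_\vartheta(s)-\min f_\vartheta\ge|s-s_\vartheta|/8,\qquad s_{1+\tau}-s_1\ge h\tau/2 .
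\end{equation}

Call a problem \emph{of type $\vartheta$} if its criterion lies between $f_\vartheta$ and $f_\vartheta+h^2\tau$. By \eqref{eq:kink}, its minimizer is within $h/8$ of $s_\vartheta$, so $\kappa_\star\ge h/2$. Let $\bar s=(s_1+s_{1+\tau})/2$. A design on the wrong side of $\bar s$ has excess at least $h\tau/32-h^2\tau\ge h\tau/64$.

Let $n=\lfloor\bar s\lfloor B\rfloor\rfloor\le2hB$. The event $\{\wh z_{B,1}\le\bar s\}$ says that the rule never requests observation $n+1$ from logger~1. It is determined by the first $n$ observations of that logger, the stream of logger~2, and the rule's randomization. The last two have the same law in all our problems. Suppose that, under mixtures of problems of the two types, the laws of those $n$ observations are within $1/4$ in total variation. Then the two probabilities of ending on the wrong side sum to at least $3/4$, and some problem has
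\begin{equation}\label{eq:test}
\E\,\Ex_B\ge\frac38\cdot\frac{h\tau}{64}.
\end{equation}

\paragraph{The term $\psi_B(\kappa)$.} Take $h=\max\{2\kappa,(L/B)^{1/3}\}$ and $\tau^2=\log M/(68h^3B)$. Then $\tau\le1$, and $h\le1/64$ when $a_0$ is small. Let action~1 have a symmetric reward in $\{-1,0,1\}$. Under $P_0$ it is nonzero with probability $p$. Under $P_j$, for $1\le j<M$, it is nonzero with probability $p(1+\tau\xi_j)$. Then $P_0$ has type $1$ and each $P_j$ has type $1+\tau$.

For one observation, the likelihood ratio of $P_j$ to $P_0$ is
\[
\mathcal L_j=1+\tau\xi_j\frac{|R|-p}{1-p},\qquad\text{so}\qquad
\E_0\mathcal L_j\mathcal L_{j'}=1+\one\{j=j'\}\frac{\tau^2p}{1-p}.
\]
We have $n\tau^2p/(1-p)\le17\tau^2h^3B=\frac14\log M$. For $n$ observations, the chi-squared divergence of the uniform mixture of the $P_j$ from $P_0$ is therefore at most $(M^{1/4}-1)/(M-1)\le1/4$. The total variation distance is at most $1/4$, so \eqref{eq:test} applies. Finally, $h\tau=\sqrt{\log M/(68hB)}$ is at least an absolute constant times $\psi_B(\kappa)$.

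\paragraph{The term $\varphi(\delta,\kappa)$.} Suppose $\delta>0$, and take $h=\max\{2\kappa,\delta\}$ and $\tau=\delta^2/p\le1/8$. Let the reward of action~1 take the two values $\pm\sqrt{p+\delta^2}$. If its mean is zero, the problem has type $1+\tau$.

Alternatively, let its mean be $\delta\varsigma(\xi')$ for a sign function $\varsigma$. Its variance is then $p$, and $0\le V_j\le\delta^2/8=h^2\tau$, so the problem has type $1$. Draw the values of $\varsigma$ independently and uniformly. Given that the $n$ observed values of $\xi'$ are distinct, the data have the same law as in the mean-zero problem. A repetition has probability at most $n^2/(4B^2)\le1/4$. Thus \eqref{eq:test} applies, with $h\tau=\delta^2/(8h)\ge\varphi(\delta,\kappa)/16$.

All the problems used belong to $\mathcal P(M,\kappa,\delta)$. The larger of the two lower bounds is at least their average, which proves the claim. \qed

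\subsection{Proof of Theorem~\ref{thm:lower}(ii)}

Take unit costs, and let logger $k$ and target $k$ both play action $k$, for $k=1,2$. Action~1 has a symmetric reward in $\{-1,0,1\}$ that is nonzero with probability $p$. Action~2 has a symmetric $\pm1$ reward. Assumption~\ref{as:reg} holds, and at $z=(s,1-s)$ the criterion is $\max\{p/s,1/(1-s)\}$. Its minimizer is $s^\star=p/(1+p)$, and its excess is at least $|s-s^\star|$.

If the rule ends at $s$ with integer budget $n$, put $\wh p_n=\min\{1,s/(1-s)\}$. Then $|\wh p_n-p|\le4|s-s^\star|$, so it suffices to bound $|\wh p_n-p|$ from below.

Draw $p$ uniformly from $(0,1)$. Let $Y_1,Y_2,\ldots$ be the absolute rewards in the first stream, with running means $\bar Y_n$. Let $\mathcal B_n$ be generated by $Y_1,\ldots,Y_n$, all the independent reward signs, the second stream, and the rule's randomization. Then $\wh p_n$ is $\mathcal B_n$-measurable. Given $\mathcal B_n$, the density of $p$ is proportional to $\exp\{-n\,\mathrm{kl}(\bar Y_n,p)\}$, where $\mathrm{kl}$ is the Bernoulli relative entropy. The bounds $2(y-p)^2\le\mathrm{kl}(y,p)\le(y-p)^2/\{p(1-p)\}$ show that, on $[1/8,7/8]$, this density is at least
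\[
\sqrt{n/2}\,\exp\{-10n(p-\bar Y_n)^2\}.
\]

Let $b_i=360^i$ and $a_i=\sqrt{\log i/(40b_i)}$. Suppose $\bar Y_{b_i}\in[1/4,3/4]$ and $a_i\le1/16$. One of the two intervals $\bar Y_{b_i}\pm[a_i,2a_i]$ is at distance at least $a_i$ from $\wh p_{b_i}$. Integrating the density over it gives
\begin{equation}\label{eq:anti}
\PP\big(|\wh p_{b_i}-p|\ge a_i\mid\mathcal B_{b_i}\big)\ge i^{-1}\sqrt{\log i/80}.
\end{equation}
On $\{1/4<p<3/4\}$, this holds almost surely for all large $i$. Now define
\[
\Omega_i=\{|\wh p_{b_i}-\bar Y_{b_{i+1}}|\ge2a_i/3\}\in\mathcal B_{b_{i+1}},\qquad
\Omega_i'=\{|\bar Y_{b_{i+1}}-p|>a_i/3\}.
\]
Hoeffding's inequality gives $\PP(\Omega_i')\le2i^{-2}$. Hence, almost surely, only finitely many $\Omega_i'$ occur and $\sum_i\PP(\Omega_i'\mid\mathcal B_{b_i})<\infty$. The event in \eqref{eq:anti} is contained in $\Omega_i\cup\Omega_i'$, so $\sum_i\PP(\Omega_i\mid\mathcal B_{b_i})=\infty$ on $\{1/4<p<3/4\}$. By L\'evy's conditional Borel--Cantelli lemma, infinitely many $\Omega_i$ occur there. Therefore $|\wh p_{b_i}-p|\ge a_i/3$ infinitely often. Since $\log i\sim\log\log b_i$, Fubini's theorem completes the proof. \qed

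\section{Proofs for Section~\ref{sec:inf}}\label{app:inf}

We prove Corollary~\ref{cor:mse}. Consider $\wh J_j$ in \eqref{eq:JU} for fixed counts $N$ with positive coverage and a fixed regression $\wh q$. It is unbiased by \eqref{eq:pool}. Its $i$th summand, minus $J_j/T$, equals
\[
\frac{q_j(X_i)-J_j}T+f(X_i,A_i)+\frac{\pi_j\,(R_i-q)}{m_N},\qquad f=\frac{\wh q_j-q_j}T-\frac{\pi_j(\wh q-q)}{m_N}.
\]
Since $\sum_am_N=T$, for each context we have $\sum_am_Nf=0$ and $\sum_am_Nf^2\le\sum_a\pi_j^2(\wh q-q)^2/m_N$. Square the expression and sum its expectations by \eqref{eq:pool}. The cross terms vanish, so
\[
\mathrm{Var}\,\wh J_j\le\frac{V_j}T+\int\frac{\pi_j^2\{\sigma^2+(\wh q-q)^2\}}{m_N}.
\]
Thus, given $\Hs_\ell$, the estimate $\wh J_j^{(\ell)}$ has mean $J_j$ and variance at most $g_\ell/w_\ell$. The weights are deterministic, so $\wh J_{B,j}$ is unbiased. Orthogonality of martingale differences gives $B\,\E(\wh J_{B,j}-J_j)^2\le\E\overline\G_B$, and this is the quantity bounded in the proof of Theorem~\ref{thm:planner}. \qed

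\section{Proofs of Technical Results}\label{app:tech}

\subsection{Proof of Lemma~\ref{lem:gain}}

The term with $V_j$ has the same form as the integrand, with $\bmu$ replaced by $\one$ and $\eta$ by $\eta_0$. It therefore suffices to prove each inequality for the coefficient of $W_j$ at one point, where $m_\one\ge\kappa_0$. Put $s=\eta+m_N$ and $\bar\mu=\max_k\mu_k$. The coefficients in $G_j$ and $\Delta_{j,k}$ are $1/s$ and $\mu_k/\{s(s+\mu_k)\}$.

For (a), $y+w\le N$, so
\[
\frac1{m_y}-\frac1{m_y+m_w}\ge\frac{m_w}{s^2}\ge\sum_k\frac{w_k\mu_k}{s(s+\mu_k)}.
\]
For (b), $m_{y+b\one}\ge m_N+(b-4)\kappa_0\ge s$. For (c),
\[
\frac1s-\sum_k\frac{\mu_k}{s(s+\mu_k)}\le\frac1{s+\bar\mu},\qquad
\sum_k\frac{z_k\mu_k}{s(s+\mu_k)}\ge\frac{m_z}{(s+\bar\mu)^2}.
\]
With $v=1/(s+\bar\mu)$, the coefficient on the left of (c) is at most $2v-nm_zv^2\le1/(nm_z)$. \qed

\subsection{Proof of Lemma~\ref{lem:max}}

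Let $\varsigma_i$ be independent random signs. We use the contraction principle of \citet[Theorem~4.12]{lt}. It states that if the $\chi_i$ are $1$-Lipschitz with $\chi_i(0)=0$, and $\Phi$ is convex and increasing, then for suprema over any bounded set of vectors $(x_i)$,
\[
\E\,\Phi\Big(\tfrac12\sup\Big|\sum_i\varsigma_i\chi_i(x_i)\Big|\Big)\le\E\,\Phi\Big(\sup\Big|\sum_i\varsigma_ix_i\Big|\Big).
\]
The function $\chi(x)=\min\{\Gamma^{r+1}|x|,|x|^{-r}\}$ is $2\Gamma^3$-Lipschitz, vanishes at zero, and equals $x^{-r}$ for $x\ge1/\Gamma$. Symmetrize, condition on the data, and apply the principle with $x_i=F_if_i^\top v$ and $\chi_i(x)=F_i\chi(x/F_i)/(2\Gamma^3)$, omitting terms with $F_i=0$. This gives
\begin{align*}
\E e^{sY}&\le\E\exp\Big(2s\sup_v\Big|\sum_i\varsigma_iF_i\chi(f_i^\top v)\Big|\Big)\\
&\le\E\exp\Big(8K\Gamma^4s\max_k\Big|\sum_i\varsigma_iF_if_{ik}\Big|\Big)
\le2K\,\E\exp\Big(\tfrac12\Gamma_1^2s^2\sum_iF_i^2\Big).
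\end{align*}
The claim follows from independence and the inequality $e^x\le1+2x$ on $[0,1]$. \qed

\subsection{Proof of Lemma~\ref{lem:calm}}

For a probability vector $\omega$, write $\G_\omega=\sum_j\omega_j\G_j$, and similarly $\G'_\omega$. Let $l_\omega$ be the tangent plane of $\G_\omega$ at $z^\star$, and put $d=\|v-z^\star\|_2$. The set
\[
\Omega=\{\omega\ge0:\ \one^\top\omega=1,\ l_\omega(e_k/c_k)\ge\G^\star\text{ for all }k\}
\]
is a polytope. It is nonempty: the minimax theorem on $\mathcal U$ gives an $\omega$ for which $z^\star$ minimizes $\G_\omega$ with value $\G^\star$.

The minimax theorem also gives an $\omega$ such that $\G'_\omega(v)=\max_j\G_j'(v)$ and $v$ minimizes $\G'_\omega+P$ on $\C$. Consequently $\G'_\omega(v)\ge\G^\star-\varrho$, and $\nabla\G'_\omega(v)^\top(z-v)\ge-\varrho\|z-v\|_2$ for all $z\in\C$. The $\G_j$ and their gradients are Lipschitz on $\mathcal U$, so $l_\omega\ge\G^\star-O(\varrho+d)$ on $\C$.

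The bound of \citet{hoffman} states that the distance to a fixed nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. It gives $\omega^\star\in\Omega$ with $\|\omega-\omega^\star\|_1=O(\varrho+d)$.

Strong convexity gives $\G_{\omega^\star}(v)\ge\G^\star+m_0d^2/2$, while $\G_\omega(z^\star)\le\G^\star$. Also $\G'_{\omega^\star}(v)\le\G'_\omega(v)\le\G'_\omega(z^\star)+\varrho d$. Therefore
\begin{align*}
\tfrac12m_0d^2\le\G_{\omega^\star}(v)-\G_\omega(z^\star)
&\le\varrho d+(\G'_\omega-\G_\omega)(z^\star)-(\G'_{\omega^\star}-\G_{\omega^\star})(v)\\
&\le2\varrho d+\varrho\|\omega-\omega^\star\|_1=O(\varrho^2+\varrho d).
\end{align*}
It follows that $d=O(\varrho)$. \qed

\subsection{Proof of Lemma~\ref{lem:barrier}}

We may assume $f(y')<\infty$. Compare $y$ with $(1-s)y+sy'$. Optimality, convexity, and concavity give
\[
0\le s\{f(y')-f(y)\}-\epsilon\sum_k\log\Big\{1-s+s\frac{\phi_k(y')}{\phi_k(y)}\Big\}.
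\]
Divide by $s$ and let $s\downarrow0$. \qed

\subsection{Proof of Lemma~\ref{lem:cell}}

On $\mathcal S$ we have $m_y\le\sum_k\mu_k\phi_k(y)\le(K+1)m_y$. Fix $y^0$ in the cell and put $\Gamma=2(K+1)$. Every $y$ in the cell then satisfies $1/\Gamma\le m_y/m_{y^0}\le\Gamma$, and so $S_j(y^0)\le\Gamma^2S_j(y)$. Apply Lemma~\ref{lem:max} with $r=1$ and
\[
F_i=\frac{\zeta_{ij}^2}{m_Nm_{y^0}},\qquad f_{ik}=\frac{\mu_k\phi_k(y^0)}{m_{y^0}}\le K+1,\qquad v_k=\frac{y_k}{\phi_k(y^0)}\le2,
\]
setting $f_i=0$ when $\zeta_{ij}=0$. With these choices $\wh H_j(y)=\sum_iF_i/(f_i^\top v)$. Since $\zeta_{ij}^2\le4$, $m_N\ge L/\epsilon^2$, and $m_{y^0}\ge\kappa_0\epsilon$, \eqref{eq:pool} gives
\[
F_i\le\frac{4\epsilon}{\kappa_0L},\qquad\sum_i\E F_i^2\le\frac{4\epsilon^2}LS_j(y^0).
\]
Take $s=a_1L/\epsilon$ with $a_1=\kappa_0/(8\Gamma_1^2\Gamma^2)$. This value is admissible in Lemma~\ref{lem:max}, and
\[
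\Gamma_1^2s\sum_i\E F_i^2\le\frac{\kappa_0\epsilon}{2\Gamma^2}S_j(y^0)\le\tfrac12\kappa_0\epsilon\inf_{\mathcal Y_\iota}S_j .
\]
Markov's inequality and a union bound over $j$ give $\PP(Y_\iota>\epsilon x)\le2KMe^{-a_1Lx}$. For $x\ge1/a_1$, this is at most $2Ke^{1-a_1x}$. For smaller $x$ the latter bound is trivial. \qed

\subsection{Proof of Lemma~\ref{lem:finite}}

Condition on $\Hs_\ell$, and fix $(x,a)\in\mathcal S$ with $P_X(x)>0$. The number $n$ of stage-$\ell$ observations at this pair is a sum of independent Bernoulli variables, with $\E n\ge P_X(x)n_\ell\kappa(z_\ell)$. Given $n$, the mean squared error at the pair is at most $2/(1+n)$. Moreover,
\[
\E\frac1{1+n}=\int_0^1\E s^n\,ds\le\int_0^1e^{-(1-s)\E n}\,ds\le\frac1{\E n}.
\]
Multiplying by $P_X(x)$ and summing over $\mathcal S$ proves the claim. \qed

\end{document}
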